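# An Entropy Bound for Variational Riccati Control of Nonlinear Systems with Small Noise and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control-affine systems with quadratic tracking costs, nondegenerate Gaussian noise of variance $\varepsilon$, and an entropy penalty of weight at most $\varepsilon$. The dynamics have bounded derivatives and uniformly controllable linearizations, and the reference is bounded. No convexity, uniqueness or nondegeneracy of optimal trajectories is assumed. We study the controller given by a global minimizer of a constrained Gaussian variational problem, with a rarely used safeguard. Its stationarity conditions are the variational Riccati equations of Lambert, Bach and Bonnabel, with damping and with averages taken along the closed loop. For small $\varepsilon$ and every horizon of at least $1/\varepsilon$ steps, we bound its loss against all causal policies in terms of the metric entropy of the nearly optimal noise-free trajectories. If the coordinates of the reference are independent with bounded densities, the long-run loss per step is almost surely $O(\varepsilon^{1+1/90})$. Some condition of this kind is necessary: for an explicit chaotic system, all affine Gaussian policies lose at least a constant times $\varepsilon$ per step.

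## I. INTRODUCTION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $H$ for entropy.

### A. Considered Problem

The state $x_k\in\mathbb R^d$ starts from a known $x_0$ and follows
$$x_{k+1}=f(x_k)+Bu_k+\nu_k,\qquad \nu_k\sim\mathcal N(0,\varepsilon I),\tag{1}$$
with inputs $u_k\in\mathbb R^m$ and independent noises. Any positive definite noise covariance reduces to this form by a linear change of coordinates.

The horizon is $N$. Set $z_k=(x_k,u_k)$ for $k<N$, and $z_N=x_N$. The costs are
$$\ell_k(z_k)=\tfrac12(x_k-x_k^*)^\top Q(x_k-x_k^*)+\tfrac12u_k^\top Ru_k,\qquad \ell_N=\tfrac12(x_N-x_N^*)^\top Q_N(x_N-x_N^*),$$
with $Q,Q_N,R\succ0$. We write $\ell(z)=\sum_k\ell_k(z_k)$.

A policy $\pi$ draws $u_k$ from a law that may depend on the whole history. If $Z$ is the resulting path, its cost is
$$J(\pi)=\mathbb E\,\ell(Z)-\theta\varepsilon\sum_{k<N}H(u_k\mid Z_{<k},x_k),\qquad J^*=\inf_\pi J(\pi),\tag{2}$$
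where $\theta\in[0,1]$. The case $\theta=0$ is classical stochastic control. For $\theta>0$, this is the problem of [1] at temperature $\theta\varepsilon$, since the entropy of the transitions is constant.

We make two assumptions.

* **(A1)** $f$ is $C^4$ with bounded derivatives of orders 1 to 4, $B$ is injective, and $|x_0|,|x_k^*|\le b$.
* **(A2)** For some $n$, the matrices $[B,\ A_1B,\ \dots,\ A_1\cdots A_{n-1}B]$, with $A_i=\partial f(y_i)$, have their $d$-th singular value bounded away from zero, uniformly in $y_1,\dots,y_{n-1}$.

The pendulum dynamics of [1] satisfy them with $n=2$. Throughout,
$$L=\log(1/\varepsilon),\qquad \varepsilon\le\varepsilon_0,\qquad N\ge1/\varepsilon .$$
The positive constants $c,C,\varepsilon_0$ depend only on $f,B,Q,Q_N,R,b$. In particular, they do not depend on the horizon.

### B. Gaussian Policies

Lambert, Bach and Bonnabel [1] approximate the solution of (2) with joint Gaussians $q(x_k,u_k)$. This makes the feedback affine and leads to a Riccati equation with averaged Jacobians. They give no performance guarantee, and they suggest mixtures as a richer family. We ask when a single Gaussian is enough.

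The effect of the noise on the cost is typically of order $\varepsilon$ per step, so a useful guarantee is a loss of $o(\varepsilon)$ per step. For a fixed horizon and a unique nondegenerate optimal trajectory, Taylor expansion gives this. On long horizons the argument breaks down, because exponentially many trajectories may come within $\varepsilon N$ of the optimal cost.

### C. Related Works

*On small-noise control.* Fleming [2] expanded the value function in regions where the deterministic problem is strongly regular. Near-optimality of a plan with linear feedback, and of replanning, is studied in [3], [4]. These results concern a fixed horizon and smooth value functions.

*On Gaussian approximations.* Forward and backward Gaussian passes appear in control as inference [5] and in statistical linearization [6]. The moment matching used below is this classical device. Our contribution is the comparison with all causal policies.

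*On entropy at low temperature.* Anantharaman [7] showed that zero-temperature limits of Frenkel–Kontorova Gibbs measures obey a variational principle involving entropy and Lyapunov exponents. This is the closest precedent for the role of entropy here. It does not address affine feedback for (1).

*On the methods.* Conditioning on a label of low entropy comes from the theory of mean-field approximation [8], [9], [10]. That random linear perturbations remove degeneracy is an idea found in [11], [12] and in smoothed analysis [13]. We also adapt Fletcher's exact penalty [14] and the Gaussian case of Talagrand's transport inequality [15].

### D. Main Contributions and Paper Organization

All results hold under the standing assumptions of Section I-A.

* Section II defines the controller and relates it to the equations of [1].
* Section III shows that it nearly matches every policy whose trajectory carries little information per step. This bounds its loss by an entropy of the noise-free problem, and that entropy is small for randomly perturbed references.
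* Section IV gives a system on which all affine Gaussian policies fail to be optimal at order $\varepsilon$. In a variant, the variational controller succeeds while tracking the noise-free optimum fails.

The main proofs are in the appendices.

## II. VARIATIONAL CONTROL ALONG THE CLOSED LOOP

### A. Joint Gaussian Approximation

Fix the scales
$$\sigma=\varepsilon^{9/20},\qquad r=\sigma\sqrt L,\qquad \kappa=r^2/\varepsilon .$$
Consider Gaussian laws $q_k$ for $z_k$, written
$$q_k(x)=\mathcal N(\alpha_k,X_k),\qquad q_k(u|x)=\mathcal N\big(\beta_k+K_k(x-\alpha_k),\Sigma_k\big).$$
We call $q=(q_k)$ *admissible* if:

1. $\alpha_0=x_0$ and $X_0=0$, with $K_0=0$;
2. $\alpha_{k+1}$ and $X_{k+1}$ are the mean and covariance of $f(x)+Bu+\nu_k$ under $q_k$;
3. $\operatorname{tr}\operatorname{Cov}(q_k)\le r^2$ for every $k$.

The last condition allows fluctuations much larger than the noise, while keeping moment matching accurate. The variational problem is
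$$\mathcal V^*=\min_{q\text{ admissible}}\mathcal V(q),\qquad \mathcal V(q)=\sum_{k\le N}\mathbb E_{q_k}\ell_k-\theta\varepsilon\sum_{k<N}H\big(q_k(u|x)\big).\tag{3}$$
Appendix B produces admissible points of finite cost. The minimum is then attained, because $\mathcal V$ has compact sublevel sets.

### B. Variational Riccati Equation

**Proposition 1.** *Let $\theta>0$. At a Karush–Kuhn–Tucker point of (3), there are quadratic functions $V_k$ with Hessians $P_k$, and numbers $\mu_k\ge0$, such that for $1\le k<N$,*
$$S_k=R+\mu_kI+B^\top P_{k+1}B,\qquad \Sigma_k=\theta\varepsilon S_k^{-1},\qquad K_k=-S_k^{-1}B^\top P_{k+1}\mathbb E_{q_k}[\partial f],$$
$$P_k=Q+\mu_kI+\mathbb E_{q_k}\big[\partial f^\top P_{k+1}\partial f+\mathcal H_k\big]-K_k^\top S_kK_k .$$
*Here $\mathcal H_k=\sum_i\partial_iV_{k+1}(f(x)+Bu)\,\nabla^2f_i(x)$, and $\mu_k=0$ when the trace constraint is inactive.*

*Proof.* The multipliers of the constraints on first and second moments form quadratic functions $V_k$. The part of the Lagrangian that depends on $q_k$ is
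$$\mathbb E_{q_k}\big[\ell_k+V_{k+1}(f(x)+Bu)-V_k(x)\big]+\tfrac{\mu_k}2\operatorname{tr}\operatorname{Cov}(q_k)-\theta\varepsilon H(q_k(u|x)).$$
Differentiate in $\operatorname{Cov}(q_k)$. The first term gives half the expected Hessian of its integrand. The conditional entropy has derivative $\frac12[-K_k\ \ I]^\top\Sigma_k^{-1}[-K_k\ \ I]$. Equating blocks gives the result. ∎

For $\mu_k=0$, these are the equations for $S_k,K_k,P_k$ in [1, Proposition 2]. The difference lies in the averaging law. In [1], $q_k(x)$ is proportional to the exponentiated negative value function. Here it is propagated forward from $x_0$.

### C. The Controller

An admissible $q$ defines a policy $\pi_q$. For $k\ge1$, let $|y|_k^2=y^\top X_k^{-1}y$.

* If $k=0$ or $|x_k-\alpha_k|_k\le\kappa L$, draw $u_k$ from $q_k(u|x_k)$.
* Otherwise, start a *recovery* of $n$ steps. Lemma 1(a) below corrects $\beta_k,\dots,\beta_{k+n-1}$ into inputs that lead from $x_k$ to $\alpha_{k+n}$ without noise. Use these as means, with the same covariances $\Sigma_j$. If fewer than $n$ steps remain, use the means $\beta_j$.

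The recovery guards against rare large disturbances, which eventually occur on a long horizon.

## III. ENTROPY BOUNDS

From now on, $q^*$ is any global minimizer of (3).

### A. Comparison with an Arbitrary Policy

Let $U$ have independent coordinates uniform on $[-1,1]$, one for each coordinate of the path other than $x_0$. The *information rate* of a policy is the mutual information per step
$$\mathcal I(\pi)=\tfrac1N\,I(Z;Z+\sigma U).$$
It measures how much randomness remains in the closed-loop trajectory when it is viewed at resolution $\sigma\gg\sqrt\varepsilon$. The following result is proved in Appendices A to C.

**Theorem 1.** *Assume (A1), (A2), $\varepsilon\le\varepsilon_0$ and $N\ge1/\varepsilon$. Then $|J(\pi_{q^*})-\mathcal V^*|\le C\varepsilon^{1+1/25}N$, and every policy $\pi$ satisfies*
$$\frac{J(\pi_{q^*})-J(\pi)}N\le C\varepsilon\Big(\sqrt{L\,\mathcal I(\pi)}+\varepsilon^{1/25}\Big).$$
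*At each step, $\pi_{q^*}$ is in recovery with probability at most $\varepsilon^{20}$.*

Thus a nonlinear policy can gain an amount of order $\varepsilon$ per step only if its trajectory keeps producing information.

### B. Entropy of Nearly Optimal Trajectories

A *path* is any sequence $z$ with the prescribed $x_0$. Its *defects* are
$$\omega_k(z)=x_{k+1}-f(x_k)-Bu_k,$$
and it is *feasible* if they all vanish. Let $J^\circ$ be the least cost of a feasible path, and set
$$\delta=\varepsilon^{39/40},\qquad s=\varepsilon^{19/40},\qquad \mathcal O=\{z\text{ feasible}:\ \ell(z)\le J^\circ+\delta N\}.$$
Let $e^{hN}$ be the least number of Euclidean balls of radius $s\sqrt N$ that cover $\mathcal O$. The entropy $h$ involves only the noise-free problem.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$0\le\frac{J(\pi_{q^*})-J^*}N\le C\varepsilon\Big(\sqrt{Lh}+\varepsilon^{1/90}\Big).$$

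### C. Random References

**Theorem 3.** *Assume (A1) and (A2). Suppose that the coordinates of $x_1^*,x_2^*,\dots$ in a fixed basis are independent, with densities at most $1/\tau$, where $\tau\le1$. Then, for $\varepsilon\le\varepsilon_0$ and $N\ge1/\varepsilon$,*
$$\mathbb E_{x^*}\frac{J(\pi_{q^*})-J^*}N\le C\tau^{-1/2}\varepsilon^{1+1/90},$$
*where $C$ may also depend on the basis. Moreover, for almost every reference and all $\varepsilon\le\varepsilon_0$, the same bound holds for $\limsup_{N\to\infty}(J(\pi_{q^*})-J^*)/N$.*

All policies know the reference in advance. The theorem applies to any bounded reference after a uniform perturbation of width $\tau$. Theorems 2 and 3 are proved in Appendix D.

### D. Discussion

The proof of Theorem 1 conditions the path on $Z+\sigma U$ and replaces each conditional law by a Gaussian. Conditioning biases the noise by about $\sqrt{\varepsilon\mathcal I}$, and removing this bias could change the cost by much more than $\varepsilon$. We prevent this by adding to the cost a term whose expectation is the same for all policies. The modified cost has a small gradient along nearly optimal paths.

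**Remark 1.** The criterion of Theorem 1 is also necessary, up to a change of resolution. The closed loop of $\pi_{q^*}$ stays within mean square $Cr^2$ per step of a fixed path. By (11) below, its information rate at resolution $\sigma'$ is at most $Cr/\sigma'$. So whenever $\pi_{q^*}$ is nearly optimal, a nearly optimal policy of small rate exists at resolutions $\sigma'\gg r$.

**Remark 2.** The theorems concern global minimizers of (3), which is not convex. They do not cover the one-pass recursion of [1]. The exponents have not been optimized.

## IV. VARIATIONAL CONTROL OF AN ANGLE-DOUBLING SYSTEM

Write $x=(w,x_3)\in\mathbb C\times\mathbb R$, with $w=|w|e^{i\phi}$. Fix a smooth $\psi:[0,\infty)\to[0,\pi/2]$ equal to $\pi/2$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. For $\gamma\in\{1,2\}$, let
$$f(x)=\big(e^{2i\phi}\cos\psi(|w|),\ \gamma\sin\psi(|w|)\big).$$
Take $B=R=I$, $Q=Q_N=aI$ with $a\in(0,1]$, and $x_k^*=0$. Let $\lambda=1/(1+a)$ and $x_0=(\lambda,0)$. Assumptions (A1) and (A2) hold, and the unique noise-free optimum stays at $x_0$.

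Call a policy *essentially Gaussian* if, at each step, it draws $u_k$ from $\mathcal N(\beta_k+K_kx_k,\Sigma_k)$ with deterministic parameters, except on histories of probability at most $1/100$. This class contains $\pi_{q^*}$ and all time-varying affine state feedbacks.

**Theorem 4.** *For each $\theta\in[0,1]$ there is $c_\theta>0$, independent of $a$, such that the following holds for $\varepsilon\le\varepsilon_0(a,\theta)$ and $N\ge N_0(\varepsilon,a,\theta)$.*

*(a) If $\gamma=2$, every essentially Gaussian policy has $J(\pi)-J^*\ge c_\theta\varepsilon N$.*

*(b) If $\gamma=1$, every policy with $\sum_k\mathbb E|x_k-x_0|^2\le c_\theta N$ has $J(\pi)-J^*\ge c_\theta\varepsilon N$, whereas $J(\pi_{q^*})-J^*\le C\varepsilon^{1+1/90}N$.*

The proof is in Appendix E. For $\theta=0$ it also gives $J^*-J^\circ=(3a/2+o(1))\varepsilon N$. In case (a), affine feedback therefore multiplies the cost of the noise by a factor that is unbounded as $a\to0$.

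## V. CONCLUSION

For smooth, uniformly controllable systems with small noise, a single Gaussian per step is asymptotically optimal on long horizons whenever $h\log(1/\varepsilon)\to0$. Random perturbation of the reference enforces this condition, and chaos can defeat every affine Gaussian policy. The sharp dependence on $h$ and the best exponent in Theorem 3 remain open.

## APPENDIX A: A MODIFIED COST

**Lemma 1.**

*(a) If $n$ inputs lead from $x$ to $y$ without noise, then for any $y'$ they can be changed by at most $C|y-y'|$ so as to lead to $y'$. The change is continuous in the data.*

*(b) Each path $z$ has a feasible path $z^\circ$, continuous in $z$, with $|z-z^\circ|\le C|\omega(z)|$. The two agree on every block $[jn,(j+1)n)$ without defects.*

*(c) Let $A_k=\partial f(y_k)$ for arbitrary points $y_k$. The system $\Delta^x_{k+1}=A_k\Delta^x_k+B\Delta^u_k+\delta_k$, $\Delta_0=0$, has a solution in which $\Delta_k$ is linear in $\delta_{k-n},\dots,\delta_{k-1}$, with bounded coefficients.*

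*Proof.* By (A2), the differential of the endpoint map has a uniformly bounded least-norm right inverse. Lifting the segment $[y,y']$ with it gives (a).

For (b), apply (a) on each complete block, so as to pass through the states $x_{jn}$. Keep the inputs of the last, incomplete block.

For (c), cancel each $\delta_k$ with the least-norm inputs of the next $n$ steps, truncate at the horizon, and add the responses. ∎

**Lemma 2.** *Optimal feasible paths satisfy $|z_k|\le C$, so $J^\circ\le CN$. There is a constant $D$ such that every path with at most $t$ nonzero defects has $\ell(z)\ge J^\circ-Dt$.*

*Proof.* On any time interval, minimize the cost over segments without defects. The right end is free, and so is the left end unless it is time $0$. We claim that minimizers are uniformly bounded. For intervals shorter than $2n$, compare with zero inputs and a bounded start.

Otherwise, fix $k$ and let $s_l$ be the sum of $|z_i|^2$ over times of the interval with $|i-k|\le l$. For $l\ge2n$, use Lemma 1(a) to replace the part between $k-l-1$ and $k+l+1$. The replacement reaches the origin in $n$ steps, stays bounded, and rejoins the segment in its last $n$ steps. If an endpoint lies outside the interval, no matching is needed there and we use a bounded state.

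Since $\ell_i\ge c|z_i|^2-C$, optimality gives $s_l\le C(l+s_{l+1}-s_l)$. Thus $s_l\le\frac C{C+1}(s_{l+1}+l)$. The sequence $s_l$ is eventually constant, so iteration gives $s_{2n}\le C$ and proves the claim.

Now cut a path at its $t$ defects and replace each piece by an optimal segment. This does not increase the cost, and it yields a bounded path with at most $t$ defects. Lemma 1(b), applied blockwise, repairs them at cost at most $Ct$. ∎

**Lemma 3.** *There is a function on paths,*
$$\mathcal A(z)=\ell(z)+\sum_{k=n-1}^{N-1}\Big[p_k(z_{k-n+1},\dots,z_k)\cdot\chi(\omega_k)+\Psi(\omega_k)\Big],$$
*such that $\mathcal A\ge J^\circ-n(D+1)$ everywhere. The functions $p_k,\chi,\Psi$ are uniformly bounded in $C^3$. The function $\chi$ is odd and $\Psi\ge0$. Near zero, $\chi(\omega)=\omega$ and $\Psi(\omega)=M|\omega|^2$ for a constant $M$.*

*Proof.* Given $e\in\mathbb R^d$, take the least-norm variation of $u_{k-n+1},\dots,u_k$ that moves $f(x_k)+Bu_k$ by $e$ under the dynamics linearized along $z$. Let $v_k(z)e$ be the resulting variation of $z_{k-n+1},\dots,z_k$, extended by zero. To first order, it changes $\omega_k$ by $-e$ and changes no other defect.

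Define $p_k\cdot e=\nabla\ell(z)\cdot v_k(z)e$, multiplied by a smooth compactly supported cutoff. The cutoff equals $1$ when all arguments have norm at most $R_1$, a constant specified below.

Let $\rho^2=(D+2)/M$. Choose $\chi$ and $\Psi$ of the stated form on $|\omega|\le\rho$, with $|\chi|\le2\rho$ everywhere and $\Psi\ge D+2$ outside this ball. Take $M$ so large that $2\rho|p_k|\le1$.

Consider sets $T$ of times containing all $k<n-1$, and paths with $|\omega_k|\le\rho$ for $k\notin T$. Put
$$\mathcal A_T(z)=\ell(z)+(D+1)|T|+\sum_{k\notin T}\big(p_k\cdot\omega_k+M|\omega_k|^2\big).$$
For every $z$, placing its large defects in $T$ gives $\mathcal A(z)\ge\mathcal A_T(z)-n(D+1)$. Let $(T,z)$ minimize $\mathcal A_T(z)$. It suffices to show that the minimum is at least $J^\circ$.

First, replace $z_k$ by $(x_k^*,0)$ and add $k-1,k$ to $T$. For $k=0$, change only the input. Each term $p_i\cdot\omega_i$ lies in $[-1,1]$, so the terms other than $\ell$ increase by at most $2(D+1)+2(n+1)$. Minimality therefore bounds $|z_k|$ by a constant that depends neither on $M$ nor on the cutoff. We take this constant as $R_1$.

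Next, choose $k\notin T$ with $|\omega_k|$ largest, and follow the flow $\dot z=v_k(z)\omega_k(z)$. It satisfies $\dot\omega_k=-\omega_k$ and preserves the other defects. At the initial time,
$$\frac{d}{dt}\mathcal A_T=p_k\cdot\omega_k-p_k\cdot\omega_k+\sum_{i\notin T}\dot p_i\cdot\omega_i-2M|\omega_k|^2\le(C-2M)|\omega_k|^2,$$
where $C$ does not depend on $M$. For large $M$, minimality forces $\omega_k=0$. All defects thus lie in $T$, and Lemma 2 concludes. ∎

Set $\mathcal E=\mathcal A-J^\circ+n(D+1)\ge0$. Each term of $\mathcal A$ involves at most $n+1$ consecutive times and has bounded second and third derivatives. Hence $\|\nabla^2\mathcal E\|\le C$, which implies $|\nabla\mathcal E|^2\le C\mathcal E$. So $\sqrt{\mathcal E}$ is Lipschitz, and coupled random paths satisfy
$$\Big|\sqrt{\mathbb E\mathcal E(Z)}-\sqrt{\mathbb E\mathcal E(Z')}\Big|\le C\|Z-Z'\|_2.\tag{4}$$
On feasible paths, $\mathcal A=\ell$. Under any policy, $\omega_k=\nu_k$ is symmetric and independent of $Z_{\le k}$, so
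$$\mathbb E\mathcal A(Z)=\mathbb E\ell(Z)+\bar\Psi,\qquad \bar\Psi=(N-n+1)\,\mathbb E\Psi(\nu_0)\in[0,C\varepsilon N].\tag{5}$$

**Lemma 4.** *We have $J^*\le J^\circ+C\varepsilon LN$. If $J(\pi)\le J^\circ+C_0\varepsilon LN$, then, with $C$ depending on $C_0$,*
$$\mathbb E\mathcal E(Z)\le C\varepsilon LN,\qquad \mathbb E|Z|^2\le CN,\qquad \mathcal I(\pi)\le CL.$$

*Proof.* Every $n$ steps, aim at an optimal feasible path using Lemma 1(a), and add $\mathcal N(0,\varepsilon I)$ noise to the inputs. The mean square distance to that path is at most $C\varepsilon N$. On the path itself, $\mathcal E=n(D+1)\le C\varepsilon N$. Then (4) and (5) give $\mathbb E\ell\le J^\circ+C\varepsilon N$. The entropy term is at most $C\varepsilon LN$.

For any policy, $H(u_k|Z_{<k},x_k)\le\frac12\mathbb E\,u_k^\top Ru_k+C$. Thus $J(\pi)\ge(1-\varepsilon)\mathbb E\ell-C\varepsilon N$. With (5) and $J^\circ\le CN$, this gives the first two bounds. The third follows from $H(Z+\sigma U)\le CN$ and $H(\sigma U)\ge-CLN$. ∎

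## APPENDIX B: FROM A POLICY TO A GAUSSIAN

For a Gaussian path $Z'$, write
$$f(x'_k)=\mathbb Ef(x'_k)+\bar A_k(x'_k-\mathbb Ex'_k)+\varrho_k,\qquad \bar A_k=\mathbb E\,\partial f(x_k').$$
By Stein's lemma, $\varrho_k$ is centered and uncorrelated with $Z'_k$. Call $Z'$ *closed* if $\operatorname{tr}\operatorname{Cov}Z_k'\le r^2$ for all $k$, and
$$x'_{k+1}=f(x'_k)-\varrho_k+Bu'_k+\nu_k+\nu'_k.\tag{6}$$
Here $\nu_k\sim\mathcal N(0,\varepsilon I)$ and $\nu_k'\sim\mathcal N(0,\operatorname{Cov}\varrho_k)$ are independent of each other and of $Z'_{\le k}$.

The marginals of a closed path are admissible. Conversely, drawing $u'_k$ from $q_k(u|x_k')$ in (6) realizes any admissible $q$.

On a closed path, $\omega_k=\nu_k+\nu_k'-\varrho_k$, and the last two terms are $O(r^2)$ in every $L^p$. Also, $\mathbb E[p_k\cdot\varrho_k]=O(r^3)$, because $\varrho_k$ is centered and $p_k$ is Lipschitz. Expanding $\chi$ and $\Psi$ at zero gives
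$$\mathbb E\mathcal A(Z')=\mathbb E\ell(Z')+\bar\Psi+O(r^3N).\tag{7}$$

**Proposition 2.** *If $J(\pi)\le J^\circ+C_0\varepsilon LN$, then*
$$\mathcal V^*\le J(\pi)+C\varepsilon N\Big(\sqrt{L\,\mathcal I(\pi)}+\varepsilon^{1/6}\Big).$$

*Proof.* Write $\mathcal I=\mathcal I(\pi)$ and $W=Z+\sigma U$. We work conditionally on $W$, and $\mathbb E_W$ denotes the final average over $W$.

*a) Gaussian replacement.* Let $\bar z=\mathbb E[Z|W]$, and let $\zeta$ be a centered Gaussian with covariance $\operatorname{Cov}(Z|W)$. We have $|Z_k-\bar z_k|\le C\sigma$ almost surely. Expanding each term of $\mathcal E$ to second order at $\bar z$ gives
$$\mathbb E_W\mathbb E\,\mathcal E(\bar z+\zeta)\le\mathbb E\mathcal E(Z)+C\sigma^3N.\tag{8}$$

*b) Innovations.* Let $\Gamma_k=\operatorname{Cov}(\zeta^x_{k+1}|\zeta_{\le k})$ and $\Lambda_k=\operatorname{Cov}(\zeta_k^u|\zeta_{<k},\zeta_k^x)$. These are also the error covariances of the best affine predictors for $Z$ given $W$. The chain rule reads
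$$N\mathcal I=\sum_kI(u_k;W|Z_{<k},x_k)+\sum_kI(x_{k+1};W|Z_{\le k}).$$
Since Gaussians maximize entropy at given covariance,
$$\mathbb E_W\sum_k\log\det\frac{\Gamma_k}\varepsilon\ge-2N\mathcal I,\qquad \mathbb E_W\sum_kH\big(\mathcal N(0,\Lambda_k)\big)\ge\sum_kH(u_k|Z_{<k},x_k)-N\mathcal I.\tag{9}$$
The second inequality is needed only for $\theta>0$.

Let $\omega_k'$ be the differential of $\omega_k$ at $\bar z$. Write $\omega'_k\zeta=a_k+\Gamma_k^{1/2}\xi_k$, where $a_k$ is linear in $\zeta_{\le k}$ and $\xi_k$ is a standard Gaussian independent of $\zeta_{\le k}$. Apply $(\sqrt t-1)^2\le t-1-\log t$ to the eigenvalues of $\Gamma_k/\varepsilon$. This yields
$$\|\omega_k'\zeta-\sqrt\varepsilon\,\xi_k\|_2^2\le\|\omega_k'\zeta\|_2^2-d\varepsilon-\varepsilon\log\det(\Gamma_k/\varepsilon).$$
In the original process, $\omega_k(\bar z)+\omega'_k(Z-\bar z)=\nu_k+O(\sigma^2)$. Therefore
$$\mathbb E_W\big[|\omega_k(\bar z)|^2+\|\omega_k'\zeta\|_2^2\big]\le d\varepsilon+C\sigma^2\sqrt\varepsilon.$$
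Combining these bounds with (9),
$$\mathbb E_W\sum_k\Big(|\omega_k(\bar z)|^2+\|\omega_k'\zeta-\sqrt\varepsilon\,\xi_k\|_2^2\Big)\le CN\big(\varepsilon\mathcal I+\sigma^2\sqrt\varepsilon\big).\tag{10}$$

*c) Correction to a closed path.* Let $z^\circ$ be the feasible path given by Lemma 1(b) for $\bar z$, and let $A_k=\partial f(x_k^\circ)$. Set $Z'=z^\circ+\zeta+\Delta$, where $\Delta$ is the response in Lemma 1(c) to $\delta_k=\delta_k^1+\delta_k^2$, with
$$\delta_k^1=\sqrt\varepsilon\,\xi_k-(\zeta^x_{k+1}-A_k\zeta_k^x-B\zeta_k^u),$$
$$\delta_k^2=f(x_k')-\varrho_k+\nu_k'-f(x_k^\circ)-A_k(x_k'-x_k^\circ).$$
The $\nu_k'$ are fresh independent Gaussians of covariance $\operatorname{Cov}\varrho_k$.

This definition is recursive, since $Z_k'$ involves only $\delta_{<k}$. The term $f(x_k')-\varrho_k$ is affine in $x_k'$, so $Z'_{\le k}$ is affine in $(\zeta_{\le k},\nu'_{<k})$. Hence $Z'$ is Gaussian, and substitution gives (6) with $\nu_k=\sqrt\varepsilon\,\xi_k$.

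We have $\|\delta_k^1\|_2\le C\sigma$ and $\|\delta^2_k\|_2\le C\|x_k'-x_k^\circ\|_2^2$. For small $\varepsilon$, induction gives $\|Z_k'-z_k^\circ\|_2\le C\sigma\le r$ and $\|\delta_k^2\|_2\le C\sigma^2$. So $Z'$ is closed. Moreover,
$$\|\delta_k^1\|_2\le\|\omega_k'\zeta-\sqrt\varepsilon\,\xi_k\|_2+C\sigma|\bar z_k-z^\circ_k|.$$
Lemma 1 and (10) now give
$$\mathbb E_W\|Z'-\bar z-\zeta\|_2^2\le CN\big(\varepsilon\mathcal I+\sigma^2\sqrt\varepsilon\big).$$

*d) Cost.* Use (4), (8) and Lemma 4, including $\mathcal I\le CL$. Since $\sigma^2\sqrt\varepsilon=\varepsilon^{7/5}$,
$$\mathbb E_W\mathbb E\,\mathcal E(Z')\le\mathbb E\mathcal E(Z)+C\varepsilon N\big(\sqrt{L\mathcal I}+\varepsilon^{1/6}\big).$$
By (5) and (7), the same inequality holds with $\ell$ in place of $\mathcal E$.

Both $x'_k$ and $u_k'-\zeta_k^u$ are functions of $(\zeta_{<k},\zeta_k^x,\nu'_{<k})$. Hence $\operatorname{Cov}(u_k'|x_k')\succeq\Lambda_k$. By (9), the entropy term increases on average by at most $\varepsilon N\mathcal I\le C\varepsilon N\sqrt{L\mathcal I}$. The marginals of $Z'$ are admissible, so their average cost is at least $\mathcal V^*$. ∎

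## APPENDIX C: FROM A GAUSSIAN TO A POLICY

**Proposition 3.** *If $q$ is admissible and $\mathcal V(q)\le J^\circ+C_0\varepsilon LN$, then $|J(\pi_q)-\mathcal V(q)|\le C\varepsilon^{1+1/25}N$. The probability of recovery is at most $\varepsilon^{20}$ at each step.*

*Proof.* Let $G_k=\bar A_k+BK_k$. Admissibility gives
$$G_kX_kG_k^\top+B\Sigma_kB^\top+\varepsilon I\preceq X_{k+1}\preceq r^2I.$$
Together with the trace constraint, this implies, for $k\ge1$,
$$|G_ky|_{k+1}\le\Big(1-\frac1{2\kappa}\Big)|y|_k,\qquad |y|+|K_ky|\le2r|y|_k,\qquad |y|_k\le\frac{|y|}{\sqrt\varepsilon}.$$

Run $\pi_q$ on (1), with input noises $e_k=\Sigma_k^{1/2}\varsigma_k$ and standard Gaussians $\varsigma_k$. Set $y_k=x_k-\alpha_k$ and $g_k=|\varsigma_k|+|\nu_k|/\sqrt\varepsilon$. Define the remainders $t_k,t_k'$ by
$$y_{k+1}=G_ky_k+Be_k+\nu_k+t_k,\qquad u_k=\beta_k+K_ky_k+e_k+t_k'.$$

*a) Recoveries are rare.* Outside recovery, $t_k'=0$ and $|t_k|\le C(|y_k|^2+r^2)\le Cr^2\kappa^2L^2$. Thus $|t_k|_{k+1}\le C\kappa^3L^2\sqrt\varepsilon\le1$, and
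$$|y_{k+1}|_{k+1}\le\kappa L-L/2+g_k+1.$$
At the end of a recovery, $|y_k|\le Cr\sum_{j=k-n}^{k-1}g_j$, so $|y_k|_k\le C\sqrt\kappa\sum_{j=k-n}^{k-1}g_j$.

In both cases, no recovery starts if the last $n$ values of $g$ are at most $L/3$. The probability of being in recovery is therefore at most $Ce^{-cL^2}\le\varepsilon^{20}$.

*b) Remainders.* A recovery follows either an ordinary step or a completed recovery. It thus starts from a deviation of at most $C$ times one plus the sum of the last $n$ values of $g$. The mean path $(\alpha,\beta)$ has defects $O(r^2)$. By Lemma 1(a), during a recovery,
$$|t_k|+|t_k'|\le C\sqrt\kappa\Big(1+\sum_{j=k-2n}^kg_j\Big).$$
Cauchy–Schwarz then gives $\|t_k\|_2+\|t_k'\|_2\le Cr^2\kappa^2L^2$ at all times.

*c) Cost.* Let $Z'$ be the closed path realizing $q$ with the same $e_k$ and $\nu_k$. The difference $x_k-x_k'$ evolves under $G_k$ with input $t_k-\nu_k'$. Summing the geometric series in the norms $|\cdot|_k$ gives
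$$\|Z_k-Z'_k\|_2\le Cr\cdot\kappa\cdot\frac{r^2\kappa^2L^2}{\sqrt\varepsilon}=C\varepsilon^{11/20}L^{13/2}.$$
The entropy term of $\mathcal V(q)$ is nonnegative, because $\Sigma_k\preceq r^2I$. So (7) gives $\mathbb E\mathcal E(Z')\le C\varepsilon LN$. By (4), (5) and (7),
$$|\mathbb E\ell(Z)-\mathbb E\ell(Z')|\le C\varepsilon^{21/20}L^7N\le C\varepsilon^{1+1/25}N.$$
The entropy terms of $\pi_q$ and $q$ are equal. ∎

*Proof of Theorem 1.* Apply Proposition 2 to a policy within $\varepsilon^2N$ of $J^*$. With Lemma 4, this gives $\mathcal V^*\le J^\circ+C\varepsilon LN$, so Proposition 3 applies to $q^*$. For any $\pi$, either $J(\pi)>\mathcal V^*$, or $\pi$ satisfies the hypothesis of Proposition 2. In both cases the claim follows. ∎

## APPENDIX D: PROOFS OF THEOREMS 2 AND 3

*a) A coding bound.* Let $Y$ be a function of $Z$ with finitely many values. Suppose that, on an event $\mathcal G$ determined by $Y$, its value is a path. For any $s>0$ and any resolution $\sigma\le1/2$,
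$$I(Z;Z+\sigma U)\le H(Y)+\frac{CNs}\sigma+\frac{\mathbb E[|Z-Y|^2;\mathcal G]}{4s\sigma}+C\,\mathbb E\Big[N\log\frac1\sigma+|Z|^2;\mathcal G^c\Big].\tag{11}$$

Indeed, with $W=Z+\sigma U$, the left side is at most $H(Y)+H(W|Y)-H(\sigma U)$. Bound $H(W|Y)$ by a cross-entropy. On $\mathcal G^c$, use the standard Gaussian density. On $\mathcal G$, use
$$\prod_i\frac{\exp\big(-(|w_i-Y_i|-\sigma)_+/s\big)}{2(\sigma+s)},$$
together with $\mathbb E(|e+\sigma U_i|-\sigma)_+\le e^2/(4\sigma)$ for every real $e$. This proves (11).

*b) Proof of Theorem 2.* Take $\pi$ with $J(\pi)\le J^*+\varepsilon^2N$. Lemma 1(b) gives a feasible $Z^\circ$ with $\|Z-Z^\circ\|_2^2\le C\varepsilon N$. By (4) and Lemma 4,
$$\mathbb E[\ell(Z^\circ)-J^\circ]\le C\varepsilon LN.$$
So the event $\mathcal G=\{Z^\circ\in\mathcal O\}$ has $\mathbb P(\mathcal G^c)\le CL\varepsilon^{1/40}$.

On $\mathcal G$, let $Y$ be the center of a covering ball containing $Z^\circ$. Otherwise, let $Y$ be an extra symbol. Then $H(Y)\le hN+\log2$ and $\mathbb E[|Z-Y|^2;\mathcal G]\le Cs^2N$. Since $|Z^\circ|^2\le C(N+\ell(Z^\circ)-J^\circ)$, we also have $\mathbb E[|Z|^2;\mathcal G^c]\le CL\varepsilon^{1/40}N$.

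Now (11) gives $\mathcal I(\pi)\le h+CL^2\varepsilon^{1/40}$, and Theorem 1 concludes. ∎

*c) Proof of Theorem 3.* Let $y\in\mathbb R^{dN}$ list the coordinates of the reference. Up to a term independent of the path, $\ell(z)=\ell^0(z)-y\cdot v(z)$, where $v$ applies fixed invertible matrices to $x_1,\dots,x_N$. Since $B$ is injective, feasible paths satisfy $|z-z'|\le C|v(z)-v(z')|$.

The function
$$\Phi(y)=\min_{z\text{ feasible}}\big[\ell^0(z)-y\cdot v(z)\big]$$
is concave. Apply Lemma 2 with a larger $b$. It shows that $\Phi$ is $C$-Lipschitz in each coordinate, on a fixed box containing the support enlarged by $1$.

For independent uniform signs $\xi_i$ and $t\le1$, put $D_t=\Phi(y)-\mathbb E_\xi\Phi(y+t\xi)$. Every $z\in\mathcal O$ satisfies $\Phi(y+t\xi)\le\Phi(y)+\delta N-t\,\xi\cdot v(z)$. Therefore
$$\mathbb E_\xi\sup_{z\in\mathcal O}\xi\cdot v(z)\le\frac{\delta N+D_t}t.\tag{12}$$

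If $\varphi$ is concave and $C$-Lipschitz on the line, then $\varphi(\cdot)-\frac12\varphi(\cdot+t)-\frac12\varphi(\cdot-t)$ is nonnegative. Its integral over any interval telescopes to at most $Ct^2$. Adding the signs one coordinate at a time, and using the density bound, gives
$$\mathbb E_yD_t\le CNt^2/\tau.\tag{13}$$

Let $g$ be a standard Gaussian vector, and split its coordinates at magnitude $3\sqrt L$. The function $a\mapsto\mathbb E_\xi\sup_{\mathcal O}\sum_ia_i\xi_iv_i$ is even and convex in each $a_i$. So the small coordinates contribute to $\mathbb E\sup_{\mathcal O}g\cdot v$ at most $3\sqrt L$ times (12). The large ones contribute at most $C\varepsilon N$, because $|v|\le C\sqrt N$ on $\mathcal O$.

Sudakov's inequality [16, Theorem 3.18] states that $u\sqrt{\log\mathsf N(T,u)}\le C\,\mathbb E\sup_{v\in T}g\cdot v$, where $\mathsf N(T,u)$ is the covering number of $T$ at radius $u$. Taking $T=v(\mathcal O)$ and $u=cs\sqrt N$ yields
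$$\sqrt h\le\frac Cs\Big(\sqrt L\,\frac{\delta+D_t/N}t+\varepsilon\Big).$$
Choose $t$ to be a power of $1/2$ within a factor $2$ of $\sqrt{\delta\tau}$. By (13), $\mathbb E_y\sqrt h\le C\sqrt{L/\tau}\,\varepsilon^{1/80}$. Theorem 2 gives the bound in expectation.

Changing one coordinate of $y$ changes $D_t$ by at most $C$. The bounded differences inequality gives $\mathbb P(D_t>\mathbb ED_t+t^2N)\le e^{-ct^4N}$. By Borel–Cantelli, almost surely, for every $t=2^{-j}$, we have $D_t\le CNt^2/\tau$ for all large $N$. This gives the almost sure bound. ∎

## APPENDIX E: PROOF OF THEOREM 4

*a) The cost.* Let $u^*=-a\lambda f$, so that $f+u^*=\lambda f$. Completing the square,
$$\tfrac12|u|^2+\tfrac a2\,\mathbb E|f+u+\nu|^2=\frac{|u-u^*|^2}{2\lambda}+\frac{a\lambda}2|f|^2+\frac{3a\varepsilon}2.$$
Since $|f|^2=1+(\gamma^2-1)\sin^2\psi$, we get $J(\pi)=J_\flat+\mathcal R(\pi)$. Here $J_\flat$ does not depend on $\pi$, and
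$$\mathcal R(\pi)=\sum_{k<N}\mathbb E\Big[\theta\varepsilon\,\mathrm{KL}\big(\pi_k\,\|\,\mathcal N(u^*(x_k),\theta\varepsilon\lambda I)\big)+\frac{a\lambda}2(\gamma^2-1)\sin^2\psi(|w_k|)\Big].$$
For $\theta=0$, the first term is read as $|u_k-u^*(x_k)|^2/(2\lambda)$, and $J_\flat=J^\circ+3a\varepsilon N/2$.

Consider the Gaussian policy with covariance $\theta\varepsilon\lambda I$, and with mean $u^*(x)$ if $|w|\ge1/4$ and $x_0-f(x)$ otherwise. The second case has probability at most $Ce^{-c/\varepsilon}$. Hence $0\le J^*-J_\flat\le Ce^{-c/\varepsilon}N$.

Let $P_*$ be the law of the chain $x_{k+1}\sim\mathcal N(\lambda f(x_k),(1+\theta\lambda)\varepsilon I)$. Let $P_\pi$ be the law of the states under $\pi$. By data processing for $\theta>0$, and by convexity of KL for $\theta=0$,
$$\mathcal R(\pi)\ge\theta'\varepsilon\,\mathrm{KL}(P_\pi\|P_*),\tag{14}$$
where $\theta'=\theta$ if $\theta>0$, and $\theta'=1$ otherwise.

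*b) Confining the angle is costly.* Let each $E_k$ be a deterministic union of at most four arcs, of total normalized length at most $1/200$. Suppose that the time average of $P_\pi(\phi_k\in E_k)$ is at least $4/5$. We claim that
$$\mathrm{KL}(P_\pi\|P_*)\ge N/20-C_\varepsilon,\tag{15}$$
where $C_\varepsilon$ does not depend on $N$.

Let $P'$ be the chain $P_*$ started instead from $x_1\sim\mathcal N(0,I)$. Then $dP_*/dP'$ is bounded by a constant depending on $\varepsilon$. By rotational symmetry, under $P'$ we have $\phi_{k+1}=2\phi_k+\upsilon_k$, where $\phi_1$ is uniform and independent of the sequence $\upsilon$.

Given $\upsilon$ and the angles from time $k+10$ on, $\phi_k$ is uniform on $2^{10}$ equally spaced points. It thus lies in $E_k$ with conditional probability at most $1/200+4/2^{10}\le1/100$. For a residue class modulo $10$ containing $N'$ times, the event that $\phi_k\in E_k$ for at least half of them has $P'$-probability at most $2^{N'}100^{-N'/2}=5^{-N'}$.

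For some residue class, this event has $P_\pi$-probability at least $1/2$. The inequality $\mathrm{KL}(P_\pi\|P_*)\ge P_\pi(A)\log(1/P_*(A))-\log2$ now gives (15).

*c) Proof of (a).* Let $\pi$ be essentially Gaussian. If $\mathcal R(\pi)>\varepsilon N/300$, we are done by step a). Otherwise, choose $k$ uniformly in $\{1,\dots,N-1\}$.

The first term of $\mathcal R$ is at least half the squared distance from the conditional mean of $u_k$ to $u^*(x_k)$. By Markov's inequality, with probability at least $0.98$,
$$|\beta_k+K_kx_k-u^*(x_k)|\le\sqrt\varepsilon.\tag{16}$$
The bound on $\mathcal R$ also gives $\mathbb E|u_{k-1}-u^*(x_{k-1})|^2\le C\varepsilon$ and $\mathbb E\sin^2\psi(|w_{k-1}|)\le C\varepsilon/a$. So $x_k-(\lambda e^{i\phi_k},0)\to0$ in probability as $\varepsilon\to0$, uniformly in $N$ and $\pi$.

Suppose that the first row of $K_k$ has norm above $\operatorname{Lip}(u^*)+1000$. Then the first component in (16) increases with slope at least $1000$ in the direction of that row. Because of the noise $\nu_{k-1}$, event (16) then has probability at most $1/1000$.

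Hence, with probability at least $0.97$, (16) holds, that row is bounded, and $x_k$ is close to the circle. Dividing the first component by $a\lambda$ gives
$$|\cos2\phi_k+c_{k,0}+c_{k,1}\cos\phi_k+c_{k,2}\sin\phi_k|\le t_\varepsilon,$$
with deterministic coefficients and $t_\varepsilon\to0$.

Multiplied by $2e^{2i\phi_k}$, the expression inside the modulus is a monic quartic in $e^{i\phi_k}$. Thus $e^{i\phi_k}$ lies within $(2t_\varepsilon)^{1/4}$ of one of four deterministic roots. For small $\varepsilon$, step b) applies, and (14) concludes.

*d) Proof of (b).* If $\sum_k\mathbb E|x_k-x_0|^2\le c_\theta N$ with $c_\theta$ small, step b) applies to a fixed short arc around $0$. With (14), this gives the lower bound.

Now let $e_3=(0,1)$, and take the Gaussian policy with mean $\lambda e_3-f(x)$ and covariance $\theta\varepsilon\lambda I$. Its mean equals $u^*(x)$ whenever $|w|\le1/8$. Since $\gamma=1$, it has $\mathcal R\le C+Ce^{-c/\varepsilon}N$.

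Its path is within mean square distance $C\varepsilon N$ of a fixed path. Applying (11) with constant $Y$ gives $\mathcal I\le C\varepsilon^{1/40}$. Theorem 1 yields the upper bound for large $N$. ∎
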